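\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{The Capacity of Private Information Retrieval with Eavesdroppers\\ and Unequal Security Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
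We study one-round private information retrieval (PIR) with an eavesdropper when some messages are more confidential than others. There are $K$ independent uniform messages of equal length, replicated at $N$ servers of which any $T<N$ may collude. The traffic of any $E_k$ servers must reveal nothing about message $k$, even to an eavesdropper who knows the other messages. The levels $N>E_1\ge\dots\ge E_K\ge0$ are arbitrary. We prove that the capacity is $1-\frac{E_1}{N}$ when $E_1\ge T$, and
\[
C=\Big(1-\frac TN\Big)\Big(1-\prod_{k=1}^K\frac{T-\Eb_k}{N-\Eb_k}\Big)^{-1}
\]
when $E_1<T$, where $\Eb_1=E_1$ and $\Eb_{k+1}=\Eb_k-(E_k-E_{k+1})\prod_{j\le k}\frac{T-\Eb_j}{N-\Eb_j}$. We also find the least amount of common randomness that the servers need. Equal levels give the theorem of Wang, Sun and Skoglund.

\vspace{0.1in}
When $E_1<T$, a message enters the formula through an effective level $\Eb_k$, which exceeds $E_k$ whenever another message is more confidential. In particular, a single confidential message among public ones changes the exponent with which the capacity approaches its large-$K$ limit.
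\end{abstract}

\section{Introduction}
In private information retrieval (PIR)~\cite{chor}, a user downloads one of $K$ messages from $N$ replicated servers and hides from them which one it is. The capacity is the largest possible ratio of the message length to the download. Sun and Jafar determined it for non-colluding servers~\cite{sj1}, and then showed that it equals $(1-\frac TN)(1-(\frac TN)^K)^{-1}$ when any $T<N$ servers may collude (TPIR)~\cite{sj2}. Two later lines of work lead to our question: eavesdroppers, and databases whose messages are not alike.

We begin with eavesdroppers. In the ETPIR problem~\cite{ws1}, the servers use common randomness so that the traffic of any $E$ of them is independent of the database. Wang, Sun and Skoglund~\cite{wss} proved that the capacity is $1-\frac EN$ for $E\ge T$, and
\begin{equation}
C_{\text{ETPIR}}=\Big(1-\frac TN\Big)\Big(1-\Big(\frac{T-E}{N-E}\Big)^K\Big)^{-1}\quad\text{for }E<T. \label{eq:wss}
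\end{equation}
Other models let the exposure depend on the server. In~\cite{bu} each server leaks its own fraction of its answer. Arbitrary families of colluding sets are treated in~\cite{ylk}, and arbitrary families of colluding and tapped sets, for symmetric PIR, in~\cite{clk}. All of these works protect every message equally.

The second line distinguishes between messages. For unequal lengths, the capacity is known without collusion~\cite{vbu} and with collusion~\cite{nau}. Unequal privacy of the \emph{index} is studied in~\cite{ztsp}, which bounds the capacity for two privacy levels, and in~\cite{nmu}. These models have no eavesdropper. Unequal security of the \emph{stored} data appears in~\cite{jj}, as a tool for finding a large-$K$ capacity in an extension of the secure storage model of~\cite{jsj}.

We ask what becomes of~\eqref{eq:wss} when only part of the database is confidential, or more generally when message $k$ has its own security level $E_k$. To our knowledge this has not been considered. The user cannot run a separate protocol for the public messages only when one of them is wanted, because that choice would reveal information about the index. Since~\eqref{eq:wss} has one factor per message, one might expect the $k$-th factor to become $\frac{T-E_k}{N-E_k}$. This is false for all levels below $T$ that are not all equal.

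Our main result is the capacity, together with the minimum common randomness, for all $K$, all $T<N$ and all levels $N>E_1\ge\dots\ge E_K\ge0$. Messages have equal length, and each must stay secure even if the eavesdropper knows the others. We show that
\[
C=\begin{cases}
\big(1-\frac TN\big)\Big(1-\prod_{k=1}^K\frac{T-\Eb_k}{N-\Eb_k}\Big)^{-1}, & \text{when }E_1<T;\\[2pt]
1-\frac{E_1}{N}, & \text{when }E_1\ge T,
\end{cases}
\]
where $\Eb_k$ is an explicit weighted average of $E_1,\dots,E_k$. For $E_1<T$ we extend the result to unequal lengths that are ordered in the same way as the levels.

Each direction needs a new step. The schemes of~\cite{sj2,wss} cancel the interference in a sum of messages by using sums of exactly the interfering messages. With unequal levels, our optimal allocation can contain too few such sums. We borrow room from sums of more messages, and a correlation inequality shows that the room suffices. The converse of~\cite{wss} conditions on the messages one after another. Here security also allows a conditioning to be undone, so the inequalities form cycles, and we solve them by a minimum principle.

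\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$ and $X_{\calK}=(X_k)_{k\in\calK}$. Expectation is $\Ex$, and $\ind{\cdot}$ is an indicator. The invertible $L\times L$ matrices over $\Fq$ form $GL_L(\Fq)$. Entropies are in $q$-ary units.

\section{Problem Setup}
Fix integers $K\ge1$, $1\le T<N$ and $N>E_1\ge\dots\ge E_K\ge0$. Each of the $N$ servers stores independent messages $W_1,\dots,W_K$, uniform on $\Fq^L$. The scheme chooses $q$ and $L$. To retrieve $W_\theta$, the user sends a query $Q_n^{[\theta]}$ to Server $n$. Let $\calQ$ collect the queries for all $n$ and $\theta$. The servers share a discrete random variable $S$, and $W_{[1:K]}$, $S$, $\calQ$ are mutually independent. The answer $A_n^{[\theta]}$ of Server $n$ is a function of $(Q_n^{[\theta]},W_{[1:K]},S)$, and this function does not depend on $\theta$.

Colluding servers must learn nothing about the index:
\begin{equation}
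\text{[$T$-privacy]}\qquad \text{the law of }Q_{\calT}^{[\theta]}\text{ does not depend on }\theta,\quad\forall\,\calT\subseteq[1:N],\ |\calT|\le T. \label{eq:priv}
\end{equation}
Whichever message is retrieved, $W_k$ must be hidden from an eavesdropper on $E_k$ servers:
\begin{equation}
\text{[Security]}\qquad I\big(W_k;A_{\calE}^{[\theta]},Q_{\calE}^{[\theta]}\,\big|\,W_{[1:K]\setminus\{k\}}\big)=0,\quad\forall\,k,\theta,\ \forall\,\calE\subseteq[1:N],\ |\calE|\le E_k. \label{eq:sec}
\end{equation}
A message with $E_k=0$ is called \emph{public}. The conditioning in~\eqref{eq:sec} allows for the eavesdropper having obtained such messages elsewhere. As the messages are independent, \eqref{eq:sec} implies that for $|\calE|\le E_k$ and every $\calK\not\ni k$,
\begin{equation}
I\big(W_k;A_{\calE}^{[\theta]},Q_{\calE}^{[\theta]}\,\big|\,W_{\calK}\big)\le I\big(W_k;A_{\calE}^{[\theta]},Q_{\calE}^{[\theta]},W_{[1:K]\setminus\{k\}}\big)=0. \label{eq:sec2}
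\end{equation}
Let $\calH_x=\{k:E_k\ge x\}$. By~\eqref{eq:sec2} and the chain rule, \eqref{eq:sec} says exactly that for each $x$, the traffic of any $x$ servers is independent of $W_{\calH_x}$ given the remaining messages. For equal levels this is the security constraint of~\cite{wss}.

The user decodes with error probability at most $P_e$ for each $\theta$. With $\delta=P_e+1/L$, Fano's inequality gives
\begin{equation}
\text{[Correctness]}\qquad H\big(W_\theta\,\big|\,A_{[1:N]}^{[\theta]},\calQ\big)\le\delta L. \label{eq:corr}
\end{equation}
The download is $D=\sum_nH(A_n^{[\theta]})$, which by~\eqref{eq:priv} does not depend on $\theta$. A pair $(R,\rho)$ with $R>0$ is \emph{achievable} if there are schemes with $L\to\infty$, $P_e\to0$, $\liminf L/D\ge R$ and $\limsup H(S)/L\le\rho$. The capacity $C$ is the supremum of $R$ over achievable pairs.

\section{Main Result}
When $E_1<T$, define the \emph{effective levels} $\Eb_k$ and the numbers $p_k,P_k$ by $\Eb_1=E_1$, $P_0=1$ and
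\begin{equation}
p_k=\frac{T-\Eb_k}{N-\Eb_k},\qquad P_k=p_1\cdots p_k,\qquad \Eb_{k+1}=\Eb_k-(E_k-E_{k+1})P_k. \label{eq:rec}
\end{equation}
By induction on $k$, we have $E_k\le\Eb_k\le E_1$, and $p_k$ is a rational number in $(0,1)$.

\begin{theorem}\label{thm:main}
A pair $(R,\rho)$ with $R>0$ is achievable if and only if $R\le C$ and $\rho\ge\rho^*$, where
\begin{align}
C&=\frac{1-T/N}{1-P_K}=\bigg(\sum_{k=1}^K\frac{N\,P_{k-1}}{N-\Eb_k}\bigg)^{-1}, & \rho^*&=\sum_{k=1}^K\frac{E_k\,P_{k-1}}{N-\Eb_k}, &&\text{when }E_1<T; \label{eq:main}\\
C&=1-\frac{E_1}{N}, & \rho^*&=\frac{E_1}{N-E_1}, &&\text{when }E_1\ge T. \label{eq:main2}
\end{align}
The pair $(C,\rho^*)$ is achieved with zero error by a linear scheme over any field with $q\ge N$.
\end{theorem}

The two forms of $C$ in~\eqref{eq:main} agree because $1-P_K=\sum_k(1-p_k)P_{k-1}$ and $1-p_k=\frac{N-T}{N-\Eb_k}$. We record some consequences.

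\begin{observation}
If all levels equal $E<T$, then $\Eb_k=E$ for all $k$. We recover~\eqref{eq:wss} and the value $\rho^*=\frac{E}{N}C^{-1}$ of~\cite{wss}, and for $E=0$ the capacity of TPIR.
\end{observation}

\begin{observation}
Let $E_1<T$. From~\eqref{eq:rec}, $\Eb_{k+1}-E_{k+1}=\Eb_k-E_k+(E_k-E_{k+1})(1-P_k)$. Thus $\Eb_k>E_k$ exactly when $E_k<E_1$. Using the factors $\frac{T-E_k}{N-E_k}$ therefore overestimates the capacity unless all levels are equal. For $K=2$, $N=3$, $T=2$ and levels $(1,0)$, those factors give $\frac12$, whereas $C=\frac{10}{21}$. Securing both messages gives $\frac49$.
\end{observation}

\begin{observation}
Let $m\ge1$ messages have level $E$, where $0<E<T$, and let the other $K-m$ be public. Then
\[
C=\Big(1-\frac TN\Big)\bigg(1-\Big(\frac{T-E}{N-E}\Big)^m\Big(\frac{T-\Eb}{N-\Eb}\Big)^{K-m}\bigg)^{-1},\qquad \Eb=E\bigg(1-\Big(\frac{T-E}{N-E}\Big)^m\bigg).
\]
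Every public message inherits the level $\Eb$, however many public messages there are. For fixed $m$, the gap $C-(1-\frac TN)$ is of order $\big(\frac{T-\Eb}{N-\Eb}\big)^K$. For $N=20$, $T=10$, $E=9$, the base of this exponential is $\frac12$ with no confidential message, $\frac2{13}$ with one, and $\frac1{11}$ when all are confidential.
\end{observation}

\begin{observation}
Adding public messages does not change $\rho^*$. If $E_1<T$ and the levels are not all equal, then~\eqref{eq:main} gives $\rho^*<\frac{E_1}{N}C^{-1}$.
\end{observation}

\begin{observation}
When $E_1\ge T$, all messages can be raised to level $E_1$ at no cost. While all levels stay below $T$, raising any level strictly lowers the capacity. Indeed, by Lemma~\ref{lem:eff} below, $\Eb_k$ is nondecreasing in the levels and in $1-p_1,\dots,1-p_{k-1}$, so by induction no $p_k$ increases. By~\eqref{eq:rec}, $p_k$ strictly decreases at the first index where the sorted levels change.
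\end{observation}

The sums in~\eqref{eq:main} assign a cost to each message. The same costs apply when the more confidential messages are longer.

\begin{theorem}\label{thm:len}
Let $E_1<T$, and let $W_k$ have $\ell_kL$ symbols, for integers $\ell_1\ge\dots\ge\ell_K\ge1$. As $L\to\infty$ and $P_e\to0$, the least possible limits of $D/L$ and $H(S)/L$ are, respectively,
\[
\sum_{k=1}^K\ell_k\frac{N\,P_{k-1}}{N-\Eb_k}\qquad\text{and}\qquad\sum_{k=1}^K\ell_k\frac{E_k\,P_{k-1}}{N-\Eb_k}.
\]
One zero-error scheme attains both.
\end{theorem}

For equal levels the ordering of the lengths is no restriction. If all levels are zero, the download is $\sum_k\ell_k(T/N)^{k-1}$, as found in~\cite{nau}.

\section{Achievability when $E_1<T$}\label{sec:ach}
A \emph{query row} consists of one downloaded symbol from each server. Its \emph{type} is the set of messages that it involves. We take the organization by types and the random invertible precoders from~\cite{sj2}, and the MDS-coded noise in each query row from~\cite{wss}. Each query row is the evaluation of a polynomial of degree less than $N$ at distinct points $\alpha_1,\dots,\alpha_N\in\Fq$, as in Reed--Solomon based PIR~\cite{tgkfh}. Layered schemes were built from secret-sharing queries in~\cite{der}.

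What has to be designed is the number of query rows of each type and the route by which interference is cancelled. Two examples show these in turn, and Section~\ref{sec:gen} gives the full proof.

\subsection{One public message, $K=2$, $N=3$, $T=2$, $(E_1,E_2)=(1,0)$}
Let $L=10$. The user draws $\bfU_1,\bfU_2$ independently and uniformly from $GL_{10}(\Fq)$. Let $a_1,\dots,a_{10}$ and $b_1,\dots,b_{10}$ be the entries of $\bfU_1W_1$ and $\bfU_2W_2$. Server $n$ returns the seven polynomials below, evaluated at $z=\alpha_n$. It is told only the resulting coefficients on $W_1$ and $W_2$. Each $*$ is a fresh symbol of $S$ plus a fresh uniformly random linear combination, chosen by the user, of the symbols of the messages in that type.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|l|}
\hline
Type & $\theta=1$ & $\theta=2$\\
\hline
$\{1\}$ & $*+a_1z+a_2z^2$ & $*+a_1z+a_7z^2$\\
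$\{1\}$ & $*+a_3z+a_4z^2$ & $*+a_3z+a_9z^2$\\
$\{1\}$ & $*+a_5z+a_6z^2$ & $*+a_5z$\\
\hline
$\{2\}$ & $b_1+b_2z+b_7z^2$ & $b_1+b_2z+b_3z^2$\\
$\{2\}$ & $b_4+b_5z+b_9z^2$ & $b_4+b_5z+b_6z^2$\\
\hline
$\{1,2\}$ & $*+(a_7+b_7)z+a_8z^2$ & $*+(a_7+b_7)z+b_8z^2$\\
$\{1,2\}$ & $*+(a_9+b_9)z+a_{10}z^2$ & $*+(a_9+b_9)z+b_{10}z^2$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Correctness:} Interpolation gives all coefficients. The interfering symbols are $b_7,b_9$ for $\theta=1$ and $a_7,a_9$ for $\theta=2$. They appear alone as coefficients of $z^2$ and can be subtracted.

\noindent{\bf Security:} At a single server, every symbol that involves $W_1$ is masked by its own noise symbol.

\noindent{\bf $2$-privacy:} Two servers see the query polynomials modulo a quadratic. For either $\theta$, they see uniform combinations in the starred positions. In the other positions they see five linearly independent random combinations of $W_1$ and six of $W_2$.

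\noindent{\bf Achievable rate:} The scheme downloads 21 symbols and uses 5 noise symbols, so it achieves $(\frac{10}{21},\frac12)$.

\subsection{Cancellation across types, $K=3$, $N=3$, $T=2$, $(E_1,E_2,E_3)=(1,0,0)$}
Let $L=50$, and use the following numbers of query rows. Those that involve $W_1$ carry one noise symbol each.
\begin{center}
\begin{tabular}{|c|ccccccc|}
\hline
Type & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $\{1,2,3\}$\\
\hline
Query rows & 9 & 6 & 6 & 6 & 6 & 4 & 4\\
\hline
\end{tabular}
\end{center}
Suppose $\theta=2$. The four query rows of type $\{2,3\}$ contain eight interfering symbols of $W_3$, in the coefficients of $1$ and $z$. Type $\{3\}$ has only six coefficients of $z^2$ in which to deliver them. On the other hand, type $\{1,3\}$ has six coefficients of $z^2$, and type $\{1,2,3\}$ needs only four of them. In the two spare coefficients we place the two missing symbols of $W_3$, with no contribution from $W_1$. The result is the rate $\frac{50}{123}$ of Theorem~\ref{thm:main}. We now show that a shortage can always be covered in this way, and that colluding servers cannot detect it.

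\subsection{General parameters $K,N,T,E_1,\dots,E_K$}\label{sec:gen}
\subsubsection{Structure of the retrieval scheme}
For $\calK\subseteq[1:K]$ let $e(\calK)=\max_{k\in\calK}E_k$, with $e(\emptyset)=0$. Let $\Gamma$ be a random subset of $[1:K]$ that contains each $k$ independently with probability $1-p_k$. We use $\Gamma$ only for counting.

\begin{lemma}\label{lem:eff}
For each $k$, the value $e(\Gamma\cup\{k\})$ depends only on $\Gamma\cap[1:k-1]$, and $\Ex\,e(\Gamma\cup\{k\})=\Eb_k$. Moreover, $\Ex\,e(\Gamma)=(N-T)\rho^*$.
\end{lemma}
\begin{proof}
The first claim holds because the levels are sorted. We have $e(\Gamma\cup\{1\})=E_1$. The difference $e(\Gamma\cup\{k\})-e(\Gamma\cup\{k+1\})$ is zero if $\Gamma$ meets $[1:k]$, and is $E_k-E_{k+1}$ otherwise. The latter event has probability $P_k$, so the expectations obey~\eqref{eq:rec}. Finally, splitting according to $\min\Gamma$ gives $\Ex\,e(\Gamma)=\sum_kE_k(1-p_k)P_{k-1}=(N-T)\rho^*$.
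\end{proof}

The definition of $p_k$ gives two identities:
\begin{equation}
(1-p_k)(N-\Eb_k)=N-T,\qquad (1-p_k)(T-\Eb_k)=p_k(N-T). \label{eq:bal}
\end{equation}

Choose a positive integer $M$ such that all the numbers $M\Pr(\Gamma=\calK)$ are integers. There are arbitrarily large such $M$. Set $L=M(N-T)$. For each nonempty $\calK$ we use $M\Pr(\Gamma=\calK)$ query rows of type $\calK$. Query row $i$ has type $\calK_i$ and level $e_i=e(\calK_i)<T$, and it \emph{contains} $k$ if $k\in\calK_i$. Its \emph{slots} are the pairs $(i,j)$ with $j\in[0:N-1]$, one for each power $z^j$. A slot is
\[
\text{\emph{low} if }j<e_i,\qquad\text{\emph{middle} if }e_i\le j<T,\qquad\text{\emph{high} if }j\ge T.
\]
None of this depends on $\theta$. By Lemma~\ref{lem:eff} and~\eqref{eq:bal}, the number of middle and high slots in the query rows that contain $k$ is
\begin{equation}
M\,\Ex\big[(N-e(\Gamma))\ind{k\in\Gamma}\big]=M(1-p_k)(N-\Eb_k)=L. \label{eq:count}
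\end{equation}

Interference will occur only in middle slots, and high slots will deliver it separately. To pair them we use two classical results. Hall's theorem~\cite{hall} states that a finite bipartite graph has a matching covering its left side if every set $\calX$ of left vertices has at least $|\calX|$ neighbors. Harris's inequality~\cite{harris} states that $\Ex[fg]\le\Ex f\,\Ex g$ if $f$ is a nonincreasing and $g$ a nondecreasing function of finitely many independent binary variables.

\begin{lemma}\label{lem:match}
Fix $\theta$. There is an injective map $\sigma_\theta$ that sends each middle slot $(i,j)$ with $\calK_i\supsetneq\{\theta\}$ to a high slot $(i',j')$ with
\begin{equation}
\theta\notin\calK_{i'}\quad\text{and}\quad\calK_{i'}\supseteq\calK_i\setminus\{\theta\}. \label{eq:adj}
\end{equation}
\end{lemma}
\begin{proof}
Join such a middle slot to every high slot that satisfies~\eqref{eq:adj}. Let $\calX$ be a set of these middle slots. Let $\calF$ be the family of subsets of $[1:K]\setminus\{\theta\}$ that include $\calK_i\setminus\{\theta\}$ for some $(i,j)\in\calX$. This family is closed upward and does not contain $\emptyset$. Put $\Gamma'=\Gamma\setminus\{\theta\}$.

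The neighbors of $\calX$ are all the high slots of query rows with type in $\calF$. Their number is $Mp_\theta(N-T)\Pr(\Gamma'\in\calF)$. Every slot of $\calX$ lies in a query row of type $\calK\cup\{\theta\}$ with $\calK\in\calF$. Hence
\begin{align*}
|\calX|&\le M(1-p_\theta)\,\Ex\big[(T-e(\Gamma'\cup\{\theta\}))\,\ind{\Gamma'\in\calF}\big]\\
&\stackrel{(a)}{\le}M(1-p_\theta)(T-\Eb_\theta)\Pr(\Gamma'\in\calF)\\
&\stackrel{(b)}{=}Mp_\theta(N-T)\Pr(\Gamma'\in\calF).
\end{align*}
In $(a)$, the first factor inside the expectation is nonincreasing in $\Gamma'$ and the second is nondecreasing, so Harris's inequality and Lemma~\ref{lem:eff} apply. Step $(b)$ is~\eqref{eq:bal}. Hall's theorem now gives $\sigma_\theta$.
\end{proof}

\subsubsection{Precoding design}
Fix one map $\sigma_\theta$ for each $\theta$. For each query row $i$ and each $k\in\calK_i$, the user forms a polynomial
\[
u_{k,i}(z)=\sum_{j=0}^{N-1}u_{k,i,j}\,z^j,\qquad u_{k,i,j}\in\Fq^{1\times L}.
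\]
The query to Server $n$ is the list of all vectors $u_{k,i}(\alpha_n)$. The common randomness consists of one independent uniform symbol $S_{i,j}$ for each low slot. In query row $i$, Server $n$ returns $Y_i(\alpha_n)$, where
\[
Y_i(z)=\sum_{k\in\calK_i}u_{k,i}(z)W_k+\sum_{j<e_i}S_{i,j}z^j.
\]

The user draws $\bfU_1,\dots,\bfU_K$ independently and uniformly from $GL_L(\Fq)$. By~\eqref{eq:count}, the $L$ row vectors of $\bfU_k$ can be labeled by the middle and high slots of the query rows that contain $k$. Write $\bfU_k(i,j)$ for the vector labeled $(i,j)$. For $k\in\calK_i$, the coefficients are chosen as follows.

\medskip
\noindent{\bf Low slots:} The vectors $u_{k,i,j}$ are uniform, and independent of each other and of $\bfU_1,\dots,\bfU_K$.

\noindent{\bf Precoding of the desired symbols:} In middle and high slots, $u_{\theta,i,j}=\bfU_\theta(i,j)$.

\noindent{\bf Precoding of the undesired symbols:} Let $k\ne\theta$. In middle slots, $u_{k,i,j}=\bfU_k(i,j)$. In a high slot $(i',j')$,
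\[
u_{k,i',j'}=\begin{cases}\bfU_k(i,j), &\text{if }(i',j')=\sigma_\theta(i,j)\text{ and }k\in\calK_i;\\ 0,&\text{otherwise.}\end{cases}
\]
This is well defined because $\sigma_\theta$ is injective. Note that $u_{k,i',j'}=0$ whenever query row $i'$ contains $\theta$.

\medskip
\noindent{\bf Correctness:} The user interpolates every $Y_i$ from its $N$ values. Consider a middle or high slot $(i,j)$ with $\theta\in\calK_i$. If the slot is high, or if $\calK_i=\{\theta\}$, the coefficient of $z^j$ in $Y_i$ is $\bfU_\theta(i,j)W_\theta$. Otherwise it is
\[
\bfU_\theta(i,j)W_\theta+\sum_{k\in\calK_i\setminus\{\theta\}}\bfU_k(i,j)W_k.
\]
By~\eqref{eq:adj}, the sum over $k$ is exactly the coefficient in slot $\sigma_\theta(i,j)$, and the user subtracts it. The user thus obtains $\bfU_\theta W_\theta$, and hence $W_\theta$, with zero error.

\medskip
\noindent{\bf Security:} Let $|\calE|\le E_k$, and condition on the queries and on all messages. Different query rows use different noise symbols, so their answers are independent. If $k\in\calK_i$, then $e_i\ge|\calE|$. A uniform polynomial of degree less than $e_i$ takes independent uniform values at $|\calE|$ distinct points, so $(Y_i(\alpha_n))_{n\in\calE}$ is uniform. If $k\notin\calK_i$, then $Y_i$ does not involve $W_k$. The conditional law of $A_{\calE}^{[\theta]}$ therefore does not depend on $W_k$, which gives~\eqref{eq:sec}.

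\medskip
\noindent{\bf $T$-privacy:} Let $|\calT|=T$ and $g(z)=\prod_{n\in\calT}(z-\alpha_n)$. The queries to $\calT$ are evaluations of the remainders $u_{k,i}(z)\bmod g(z)$. These remainders have coefficients
\begin{equation}
v_{k,i,j}=u_{k,i,j}+\sum_{j'=T}^{N-1}c_{j,j'}\,u_{k,i,j'},\qquad 0\le j<T, \label{eq:rem}
\end{equation}
where the scalars $c_{j,j'}$ depend only on $g$. We show that the joint law of the $v_{k,i,j}$ does not depend on $\theta$. For fixed $\theta$, different $k$ use independent randomness, so it suffices to consider one $k$.

A vector $u_{k,i,j}$ in a low slot occurs in~\eqref{eq:rem} only in $v_{k,i,j}$. The vectors $v_{k,i,j}$ in low slots are therefore uniform, and independent of each other and of $\bfU_k$.

Let $m_k$ be the number of middle slots in query rows that contain $k$. The vectors $v_{k,i,j}$ in these slots form a matrix $\bfG\bfU_k$, where $\bfG$ is an $m_k\times L$ matrix determined by $k$, $\theta$ and $\calT$. Consider the square submatrix of $\bfG$ whose columns are labeled by middle slots. If $k=\theta$, it is the identity. If $k\ne\theta$, the sum in~\eqref{eq:rem} vanishes in query rows that contain $\theta$. In the other query rows, it involves only vectors labeled by middle slots of query rows that contain $\theta$. Listing those slots first, the submatrix is
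\[
\begin{bmatrix}\bfI&\mathbf{0}\\ \mathbf{B}&\bfI\end{bmatrix}
\]
for some $\mathbf{B}$. In both cases $\bfG$ has rank $m_k$, so it forms the first $m_k$ rows of some $\bfG'\in GL_L(\Fq)$. As $\bfG'\bfU_k$ is uniform on $GL_L(\Fq)$, the matrix $\bfG\bfU_k$ has the law of the first $m_k$ rows of $\bfU_k$, whatever $\theta$ is. This proves~\eqref{eq:priv}.

\medskip
\noindent{\bf Achievable rate:} There are $M\Pr(\Gamma\ne\emptyset)=M(1-P_K)$ query rows, so $NM(1-P_K)=L/C$ symbols are downloaded. By Lemma~\ref{lem:eff}, the number of noise symbols is $M\,\Ex\,e(\Gamma)=\rho^*L$.

\section{Achievability when $E_1\ge T$}
It suffices to protect all messages at level $E_1$ with the scheme of~\cite{ws2,wss}. In our notation it has $L=N-E_1$ and a single query row, of type $[1:K]$. For every $k$, the coefficients of $u_{k,1}(z)$ of degree less than $E_1$ are independent and uniform. The coefficients of degrees $E_1,\dots,N-1$ are the $L$ unit vectors if $k=\theta$, and zero otherwise. The servers add a uniform noise polynomial of degree less than $E_1$.

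The top $L$ coefficients of $Y_1$ are the symbols of $W_\theta$. Any $T\le E_1$ queries are jointly uniform. Any $E_1$ answers are jointly uniform given the queries and the messages. The scheme downloads $N$ symbols and uses $E_1$ noise symbols, and independent repetitions achieve~\eqref{eq:main2}.

\section{Converse when $E_1<T$}\label{sec:conv}
Consider any scheme, linear or not, with $\delta<1$. For $\calJ\subseteq[1:K]$ and $x\in[0:N]$, define
\begin{equation}
F^{[\theta]}_{\calJ}(x)=\frac{1}{(1-\delta)L}\binom Nx^{-1}\sum_{\calN\subseteq[1:N],\,|\calN|=x}H\big(A^{[\theta]}_{\calN}\,\big|\,W_{[1:K]\setminus\calJ},\calQ\big). \label{eq:F}
\end{equation}
This is the normalized average entropy of $x$ answers when only the messages in $\calJ$ are unknown. For all $\calJ$ and $x$,
\begin{equation}
D\ge(1-\delta)L\cdot N F^{[\theta]}_{\calJ}(1),\qquad H(S)\ge(1-\delta)L\cdot F^{[\theta]}_{\emptyset}(x). \label{eq:costs}
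\end{equation}
The second bound holds because the answers are functions of $S$ once the queries and messages are given.

The first lemma collects the standard entropy steps, which are also the ingredients of the converse in~\cite{wss}. It does not need $E_1<T$.

\begin{lemma}\label{lem:F}
For all $\calJ$ and $\theta$, the following hold.
\begin{enumerate}
\item[(a)] $F^{[\theta]}_{\calJ}$ is nondecreasing and concave on $[0:N]$, and vanishes at $0$.
\item[(b)] For $x\le T$, $F^{[\theta]}_{\calJ}(x)$ does not depend on $\theta$. We then write $F_{\calJ}(x)$.
\item[(c)] $F^{[\theta]}_{\calJ}(x)=F^{[\theta]}_{\calJ\cup\calH_x}(x)$.
\item[(d)] If $k\in\calJ$, then $F^{[k]}_{\calJ}(N)\ge1+F^{[k]}_{\calJ\setminus\{k\}}(N)\ge1+F_{\calJ\setminus\{k\}}(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to normalization, $F^{[\theta]}_{\calJ}(x+1)-F^{[\theta]}_{\calJ}(x)$ is the average of $H(A^{[\theta]}_n|A^{[\theta]}_{\calN},W_{[1:K]\setminus\calJ},\calQ)$ over $|\calN|=x$ and $n\notin\calN$. This is nonnegative, and it is nonincreasing in $x$ because conditioning reduces entropy.

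(b) Since $(W_{[1:K]},S)$ is independent of $\calQ$, the law of $(A^{[\theta]}_{\calN},W_{[1:K]})$ given $\calQ$ depends only on $Q^{[\theta]}_{\calN}$. So $\calQ$ may be replaced by $Q^{[\theta]}_{\calN}$ in~\eqref{eq:F}. For $|\calN|\le T$, the law of $(A^{[\theta]}_{\calN},Q^{[\theta]}_{\calN},W_{[1:K]})$ does not depend on $\theta$, by~\eqref{eq:priv}.

(c) Make the same replacement. If $k\in\calH_x\setminus\calJ$, then by~\eqref{eq:sec2}, removing $W_k$ from the conditioning changes no term of~\eqref{eq:F}. Remove these messages one at a time.

(d) We have $I(W_k;A^{[k]}_{[1:N]}|W_{[1:K]\setminus\calJ},\calQ)\ge(1-\delta)L$ by~\eqref{eq:corr}, which is the first inequality. The second follows from (a) and (b).
\end{proof}

To see how the cycles arise, take $K=2$, $N=3$, $T=2$ and levels $(1,0)$. Put $d=F_{\{1,2\}}(1)=F_{\{2\}}(1)$ and $s=F_{\{1\}}(1)=F_{\emptyset}(1)$, where the equalities come from (c). Then (a) and (d) give
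\[
3d\ge1+F_{\{2\}}(2),\qquad 2F_{\{2\}}(2)\ge d+F^{[2]}_{\{2\}}(3)\ge d+1+s,\qquad 3s\ge1+s.
\]
Both $s$ and $d$ are bounded in terms of themselves. Solving gives $s\ge\frac12$ and $3d\ge\frac{21}{10}$.

In general we compare $F$ with a function suggested by the scheme. In a query row of type $\calK$, a set of $x$ servers should show $x$ independent symbols if $\calK$ meets $\calJ$, and only $\min(x,e(\calK))$ noise symbols otherwise. With $\Gamma$ as in Section~\ref{sec:gen}, define for $x\in[0:N]$
\begin{equation}
\phi_{\calJ}(x)=\frac1{N-T}\,\Ex\Big[x\,\ind{\Gamma\cap\calJ\ne\emptyset}+\min(x,e(\Gamma))\,\ind{\Gamma\cap\calJ=\emptyset}\Big]. \label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:phi}
We have $\phi_{\calJ}(0)=0$, and the following hold for $x\in[1:N]$.
\begin{enumerate}
\item[(a)] $\phi_{\calJ}(x)=\phi_{\calJ\cup\calH_x}(x)$.
\item[(b)] If $\calJ\supseteq\calH_x$, then $\phi_{\calJ}$ is affine on $[x-1:N]$. If also $\calJ=\emptyset$, it is constant there.
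\item[(c)] If $\calJ\ne\emptyset$ and $k=\min\calJ$, then $\phi_{\calJ}(N)=1+\phi_{\calJ\setminus\{k\}}(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\Gamma$ meets $\calH_x$, then $e(\Gamma)\ge x$, and the bracket in~\eqref{eq:phi} equals $x$ for both sets. Otherwise $\Gamma$ meets $\calJ$ exactly when it meets $\calJ\cup\calH_x$.

(b) If $\Gamma\cap\calJ=\emptyset$, then $e(\Gamma)\le x-1$, so $\min(y,e(\Gamma))=e(\Gamma)$ for all $y\ge x-1$. On this range $\phi_{\calJ}$ is affine with slope $\Pr(\Gamma\cap\calJ\ne\emptyset)/(N-T)$.

(c) Let $Z$ be the bracket for $(\calJ,N)$ minus the bracket for $(\calJ\setminus\{k\},T)$. Condition on $\Gamma\cap[k+1:K]$. Since $k=\min\calJ$, this decides whether $\Gamma$ meets $\calJ\setminus\{k\}$. If it does, then $Z=N-T$. If it does not, then $e(\Gamma)<T$ gives
\[
Z=\big(N-e(\Gamma\cup\{k\})\big)\ind{k\in\Gamma}.
\]
By Lemma~\ref{lem:eff}, the right side depends only on $\Gamma\cap[1:k]$, which is independent of the conditioning. Its mean is $(1-p_k)(N-\Eb_k)=N-T$. Hence $\Ex Z=N-T$.
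\end{proof}

The next lemma is the minimum principle.

\begin{lemma}\label{lem:min}
$F_{\calJ}(x)\ge\phi_{\calJ}(x)$ for all $\calJ\subseteq[1:K]$ and $x\in[0:T]$.
\end{lemma}
\begin{proof}
Let $\Delta_{\calJ}(x)=F_{\calJ}(x)-\phi_{\calJ}(x)$, and let $\mu$ be its minimum over all $\calJ$ and $x\in[0:T]$. Suppose $\mu<0$. Among the minimizing pairs $(\calJ,x)$, choose one with the smallest $x$. Since $\Delta_{\calJ}(0)=0$, we have $x\ge1$. By Lemma~\ref{lem:F}(c) and Lemma~\ref{lem:phi}(a), we may replace $\calJ$ by $\calJ\cup\calH_x$, so assume $\calJ\supseteq\calH_x$. By the choice of $x$,
\begin{equation}
\Delta_{\calJ}(x-1)>\Delta_{\calJ}(x)=\mu. \label{eq:drop}
\end{equation}

If $\calJ=\emptyset$, then $\phi_{\calJ}(x)=\phi_{\calJ}(x-1)$ by Lemma~\ref{lem:phi}(b), while $F_{\calJ}$ is nondecreasing. This contradicts~\eqref{eq:drop}.

Otherwise let $k=\min\calJ$. By Lemma~\ref{lem:F}(a) and Lemma~\ref{lem:phi}(b), the function $F^{[k]}_{\calJ}-\phi_{\calJ}$ is concave on $[x-1:N]$. Its first increment is negative by~\eqref{eq:drop}, so all its increments are negative. As $x\le T<N$, we get $F^{[k]}_{\calJ}(N)-\phi_{\calJ}(N)<\mu$. But Lemma~\ref{lem:F}(d) and Lemma~\ref{lem:phi}(c) give
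\[
F^{[k]}_{\calJ}(N)-\phi_{\calJ}(N)\ge\Delta_{\calJ\setminus\{k\}}(T)\ge\mu,
\]
a contradiction.
\end{proof}

\subsection{The proof of $R\le(1-\frac TN)(1-P_K)^{-1}$}
Take $\calJ=[1:K]$ and $x=1$ in Lemma~\ref{lem:min}. By~\eqref{eq:costs},
\[
\frac{D}{(1-\delta)L}\ge N\phi_{[1:K]}(1)=\frac{N\Pr(\Gamma\ne\emptyset)}{N-T}=\frac{N(1-P_K)}{N-T}.
\]
Along a sequence of schemes with $L\to\infty$ and $P_e\to0$ we have $\delta\to0$, and the bound follows.

\subsection{The proof of $\rho\ge\rho^*$}
Take $\calJ=\emptyset$ and $x=T$. By~\eqref{eq:costs} and Lemma~\ref{lem:eff},
\[
\frac{H(S)}{(1-\delta)L}\ge\phi_{\emptyset}(T)=\frac{\Ex\,e(\Gamma)}{N-T}=\rho^*.
\]
Letting $\delta\to0$ gives $\rho\ge\rho^*$, whatever the rate.

\section{Converse when $E_1\ge T$}
Here the argument of~\cite{wss} applies once we condition on $W_{[2:K]}$. Write $f=F^{[1]}_{\{1\}}$. By Lemma~\ref{lem:F},
\[
f(N)\ge1+F^{[1]}_{\emptyset}(N)\ge1+F^{[1]}_{\emptyset}(E_1)=1+f(E_1)\ge1+\frac{E_1}{N}f(N).
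\]
Hence $f(N)\ge\frac N{N-E_1}$. By concavity, $Nf(1)\ge\frac N{N-E_1}$ and $F^{[1]}_{\emptyset}(E_1)=f(E_1)\ge\frac{E_1}{N-E_1}$. Substituting in~\eqref{eq:costs} and letting $\delta\to0$ gives $R\le1-\frac{E_1}N$ and $\rho\ge\frac{E_1}{N-E_1}$. This completes the proof of Theorem~\ref{thm:main}.

\section{Unequal Lengths: Proof of Theorem~\ref{thm:len}}
Put $\ell_{K+1}=0$ and $w_j=\ell_j-\ell_{j+1}\ge0$. By~\eqref{eq:rec}, the problem with only the first $j$ messages has the same $\Eb_k$ and $p_k$, for $k\le j$, as the full problem.

\medskip
\noindent{\bf Achievability:} We split the messages into segments of equal length, as in~\cite{vbu}. For each $j$ with $w_j>0$, take a new segment of $w_jL$ symbols from each of $W_1,\dots,W_j$. For suitably divisible $L$, run the $j$-message scheme of Section~\ref{sec:ach} on these segments. Request index $\theta$ if $\theta\le j$, and index $1$ otherwise. The runs use independent randomness and disjoint segments, so privacy and security are preserved. The user obtains all $\sum_{j\ge\theta}w_jL=\ell_\theta L$ symbols of $W_\theta$. Adding the costs~\eqref{eq:main} of the runs and using $\sum_{j\ge k}w_j=\ell_k$ gives the two stated values.

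\medskip
\noindent{\bf Converse:} Fano's inequality now gives~\eqref{eq:corr} with $\delta\ell_\theta L$ on the right. With $F$ as in~\eqref{eq:F}, Lemma~\ref{lem:F} holds with $\ell_k$ in place of $1$ in part (d). Let $\phi^{(j)}$ be the function~\eqref{eq:phi} for the first $j$ messages, and set
\[
\Phi_{\calJ}=\sum_{j=1}^Kw_j\,\phi^{(j)}_{\calJ\cap[1:j]}.
\]
Then $\Phi_{\calJ}(0)=0$, and parts (a) and (b) of Lemma~\ref{lem:phi} hold for $\Phi$ term by term. Let $k=\min\calJ$, and consider $\Phi_{\calJ}(N)-\Phi_{\calJ\setminus\{k\}}(T)$. A term with $j\ge k$ contributes $w_j$, by Lemma~\ref{lem:phi}(c). A term with $j<k$ contributes $w_j\big(\phi^{(j)}_{\emptyset}(N)-\phi^{(j)}_{\emptyset}(T)\big)=0$. So part (c) also holds with $\ell_k$ in place of $1$.

The proof of Lemma~\ref{lem:min} now gives $F_{\calJ}(x)\ge\Phi_{\calJ}(x)$ for $x\le T$. By~\eqref{eq:costs}, the limits of $D/L$ and $H(S)/L$ are at least $N\Phi_{[1:K]}(1)$ and $\Phi_{\emptyset}(T)$. These are the weighted sums of $j$-message costs that the scheme attains. \hfill$\Box$

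\section{Conclusions}
We determined the capacity and the minimum common randomness of one-round PIR with $T<N$ colluding servers, when each message has its own security level against an eavesdropper who may know the other messages. If the highest level reaches $T$, that level alone decides both quantities. Otherwise every level matters for the capacity, and each message behaves as if its level were the average noise dimension of the query rows in which it appears.

Two cases are not settled here. One is that of unequal lengths in which a less confidential message is longer than a more confidential one. The other is that of an eavesdropper who has no prior knowledge of the less confidential messages. Our scheme remains secure in that case, but those messages could then serve as keys, and our converse does not apply.

\end{document}
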